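# Necessary and Sufficient Conditions for the Rate of Nearest Neighbour Estimates of the Minimum Mean Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum mean squared error can be estimated by multiplying each label with the label of its nearest neighbour. For a Lipschitz regression function in dimension $d$, the obvious bound on the bias is $n^{-1/d}$, but cancellation may reduce it to $n^{-2/d}$. Among bounded densities $f$ with the usual lower mass bound, we determine exactly when this happens. For $d\ge3$ and $0<\alpha<1$, the bias is $O(n^{-(1+\alpha)/d})$ for all Lipschitz regression functions if and only if $f$ is $\alpha$-Hölder continuous in $L_1$. It is $O(n^{-2/d})$ if and only if $\Delta f^{1-2/d}$ acts boundedly on Lipschitz functions. For a uniform distribution this means that the support has finite perimeter. The same conditions govern the Cesàro averaged estimate, the recursive estimate and the Azadkia–Chatterjee coefficient.

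## 1 Introduction

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),\dots$ be independent and identically distributed in $\mathbf R^d\times\mathbf R$, and let $\mu$ be the law of $\mathbf X$. Put
$$m(x)=\mathbf E\{Y\mid \mathbf X=x\},\qquad L^*=\mathbf E\{(Y-m(\mathbf X))^2\}.$$
Write $\mathbf X_{n,i,1}$ for the nearest neighbour of $\mathbf X_i$ among the other points of $\mathbf X_1,\dots,\mathbf X_n$, and $Y_{n,i,1}$ for its label, with $Y_{1,1,1}=0$. Devroye, Ferrario, Györfi and Walk [5] proposed three estimates of $L^*$, the last of which is recursive:
$$\tilde L_n=\frac1n\sum_{i=1}^nY_i(Y_i-Y_{n,i,1}),\qquad \bar L_n=\frac1n\sum_{k=1}^n\tilde L_k,\qquad L_n'=\frac1n\sum_{i=1}^nY_i(Y_i-Y_{i,i,1}).$$
For bounded $Y$ and Lipschitz $m$, their Theorem 14.3 states that
$$\mathbf E\{|\tilde L_n-L^*|\}=O(n^{-1/2}+n^{-2/d}).\tag{1}$$
It assumes that $\mu$ has a Lipschitz density $f$, that the support $\Omega$ lies in a ball of radius $K$, and that
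$$\mu(S_{x,r})\ge\gamma r^d\qquad(x\in\Omega,\ 0<r\le 2K),\tag{2}$$
where $\gamma>0$ and $S_{x,r}$ is the closed ball with centre $x$ and radius $r$.

The estimates of Devroye et al. [7] and Liitiäinen et al. [11] multiply two differences of labels, and they attain (1) without any smoothness of $\mu$. The three estimates above contain only one difference. Their rate depends on a cancellation, which is derived in [5] from the approximate exchangeability of a point and its nearest neighbour.

This cancellation also matters for other statistics. Devroye et al. [6] proved a normal limit law for a split-sample version of $\tilde L_n$, and centring that law at $L^*$ requires a small bias. For matching estimates, Abadie and Imbens [1] obtained a bias of order $n^{-2/d}$ away from the boundary. Viel, Truquet and Yamane [15] included the boundary. They assume a $C^2$ regression function, a density that is Lipschitz on its support, and a bound on the mass near the boundary; see Viel [14] for unbounded supports. Azadkia, Chen and Han [3] proved the corresponding result for the coefficient of Azadkia and Chatterjee [2] on Lipschitz domains. All of these conditions are sufficient ones, and we know of no converse.

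We ask *for which distributions $\mu$ the cancellation takes place*. Our standing assumption is

**(A)** $d\ge3$, the support $\Omega$ lies in a ball of radius $K$, $\mu$ has a density $f\le M$, and (2) holds.

For $d\le2$, a bias of order $n^{-1/d}$ is already compatible with (1). We extend $f$ by zero to $\mathbf R^d$ and consider the conditions
$$\int|f(x+z)-f(x)|\,dx=O(|z|^\alpha)\qquad(0<\alpha<1),\tag{$R_\alpha$}$$
$$\Big|\int f^{1-2/d}\,\Delta g\,dx\Big|\le A\|\nabla g\|_\infty .\tag{$R_1$}$$
In $(R_1)$, one constant $A$ must serve for all $g\in C^2$ with bounded first and second derivatives.

We prove that, for $0<\alpha\le1$ and for each of the three estimates, the bias is $O(n^{-(1+\alpha)/d})$ for all Lipschitz $m$ if and only if $(R_\alpha)$ holds. This is a statement about each individual $\mu$, not about the worst case in a class. Necessity is the harder direction, because the bias is a nonlinear and nonlocal functional of $f$, and no continuity of $f$ is available.

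The result also clarifies the hypotheses of (1). A density that is Lipschitz on all of $\mathbf R^d$ has $\mu(S_{x,r})=O(r^{d+1})$ at boundary points of $\Omega$, so it cannot satisfy (2). If $f$ is only Lipschitz on $\Omega$ and $d\ge4$, we shall see that (1) holds precisely when $\Omega$ has finite perimeter.

## 2 Rate of Convergence

Let $\mathrm{Lip}_1$ be the class of 1-Lipschitz functions on $\mathbf R^d$. For $n\ge2$ set
$$\Lambda_n(g)=\mathbf E\{g(\mathbf X_{n,1,1})\}-\mathbf E\{g(\mathbf X_1)\}.$$
The supremum of $\Lambda_n$ over $\mathrm{Lip}_1$ is the Wasserstein distance between $\mu$ and the law of the nearest neighbour. The bias of $\tilde L_n$ is
$$\begin{aligned}B_n(m)&=\mathbf E\{m(\mathbf X_1)(m(\mathbf X_1)-m(\mathbf X_{n,1,1}))\}\\&=\tfrac12\mathbf E\{(m(\mathbf X_1)-m(\mathbf X_{n,1,1}))^2\}-\tfrac12\Lambda_n(m^2).\end{aligned}\tag{3}$$
Both $\bar L_n$ and $L_n'$ have bias $\frac1n\sum_{k=1}^nB_k(m)$, where $B_1(m)=\mathbf E\{m(\mathbf X)^2\}$.

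Let $v$ be the volume of the unit ball. By (2) and Lebesgue's differentiation theorem, we may assume that $\gamma/v\le f\le M$ on $\Omega$ and $f=0$ elsewhere. The increments of
$$u=f^{1-2/d}$$
are then comparable to those of $f$. Put $\omega_p(h)=\sup_{|z|\le h}\|f(\cdot+z)-f\|_p$, so that $\omega_p(\lambda h)\le(1+\lambda)\omega_p(h)$.

Let $P_h$ denote convolution with the $N(0,h^2I)$ density, and let $u_h=P_hu$. Then $\partial_hu_h=h\Delta u_h$ and
$$\|u-u_h\|_p+h\|\nabla u_h\|_p+h^2\|D^2u_h\|_p\le C\omega_p(h)\qquad(p=1,2).\tag{4}$$
Here and below, $C$ does not depend on $n$, $h$ or $g$.

**Theorem 1.** *Assume (A) and $(R_\alpha)$, where $0<\alpha\le1$. Then*
$$\sup_{g\in\mathrm{Lip}_1}|\Lambda_n(g)|=O(n^{-(1+\alpha)/d}).\tag{5}$$
*If $Y$ is bounded and $m$ is Lipschitz, then each of $\tilde L_n,\bar L_n,L_n'$ has bias $O(n^{-(1+\alpha)/d})$ and variance $O(1/n)$.*

*Proof.* By working *at scale $h$* we mean that $\mu$ is replaced by the measure $\nu$ with density $f(h\,\cdot)$. The symbols $f,u,\Omega$ then refer to $\nu$. The constants $M$ and $\gamma$ are unchanged, and (2) holds for $r\le2K/h$. Write
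$$F(x,r)=\nu(S_{x,r}),\qquad R=|x-y|,\qquad U=F(x,R),\qquad V=F(y,R),$$
and, with an oriented inner integral,
$$J(\theta,g)=\frac12\iint(g(y)-g(x))\int_U^V\theta(t)\,dt\;\nu(dx)\nu(dy).$$
Note that $U,V\ge\gamma R^d$ for $x,y\in\Omega$.

As computed in [5], the pair $(\mathbf X_1,\mathbf X_{n,1,1})$ has density $(n-1)(1-\mu(S_{x,R}))^{n-2}$ with respect to $\mu\times\mu$. Hence (A) gives
$$\mathbf E\{|\mathbf X_1-\mathbf X_{n,1,1}|^2\}\le Cn^{-2/d}.\tag{6}$$
On $[0,1]$ we have $|(n-1)(1-t)^{n-2}-ne^{-nt}|\le Ce^{-nt/2}$. Replace the density by its exponential approximation and symmetrize in $x$ and $y$, as in [5]. Uniformly in $h>0$ and $g\in\mathrm{Lip}_1$, this yields
$$\Lambda_n(g)=h^{d+1}J\big(\lambda^2e^{-\lambda t},\,g(h\,\cdot)/h\big)+O(n^{-1-1/d}),\qquad\lambda=nh^d.\tag{7}$$

We need an expansion of $\Lambda_n$ that is valid for rough densities. For smooth ones, compare [1, 3, 15].

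**Lemma 1.** *Assume only (A). Let $h=n^{-1/d}$, $g\in\mathrm{Lip}_1$ and $\zeta(h)=\|u-u_h\|_1+h^2\|D^2u_h\|_1$. Then*
$$\Big|\Lambda_n(g)-\kappa h^2\!\int\nabla g\cdot\nabla u_h\Big|\le Ch\Big(\omega_2(h)^2+\min\{\zeta(h),\,h\|D^2g\|_\infty\omega_1(h)\}+h^d\Big),$$
*where $\kappa=\Gamma(2+2/d)/(2(d-2)v^{2/d})$, and $\|D^2g\|_\infty=\infty$ if $g\notin C^2$.*

*Proof.* Work at scale $h$, and let $\omega_p,\zeta$ denote the values at 1 of the rescaled quantities. By (7), it is enough to prove that
$$\Big|J(e^{-t},g)-\kappa\int\nabla g\cdot\nabla u_1\Big|\le C\big(\omega_2^2+\min\{\zeta,\|D^2g\|_\infty\omega_1\}\big).\tag{8}$$
Put $y=x+z$ and $r=|z|$. In this proof, $\lesssim$ means an inequality up to the factor $Ce^{-\gamma r^d/4}$. Define
$$k(c,r)=\frac{d}{2(d-2)}\,c^{2+2/d}e^{-vcr^d},\qquad \Psi(x)=k(\max\{f(x),\gamma/v\},r),$$
$$Q(x,z)=|f(y)-f(x)|^2+\frac1{vr^d}\int_{|w|\le r}\big(|f(x+w)-f(x)|^2+|f(y+w)-f(x)|^2\big)dw.$$
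We claim that
$$\Big|\tfrac12f(x)f(y)(e^{-U}-e^{-V})-\Psi(x)\int_{|w|\le r}(u(y+w)-u(x+w))\,dw\Big|\lesssim Q(x,z).\tag{9}$$

Suppose first that $x,y\in\Omega$, and let $W=vf(x)r^d$. Then $U,V,W\ge\gamma r^d$ and $(U-W)^2+(V-W)^2\le v^2r^{2d}Q$. By Taylor's formula, the first term of (9) equals $\frac12f(x)^2e^{-W}(V-U)$ up to an error $\lesssim Q$. Now (9) follows from
$$f(x')-f(x)=\tfrac d{d-2}f(x)^{2/d}(u(x')-u(x))+O(|f(x')-f(x)|^2),$$
which holds for all $x'$.

In the remaining cases the first term of (9) vanishes. If exactly one of $x,y$ is in $\Omega$, then $Q\ge(\gamma/v)^2$. If neither is, use $f(x)=0$ and $u\le Cf^2$. This proves (9).

Since $\int Q\,dx\le C(1+r)^2\omega_2^2$, we obtain
$$J(e^{-t},g)=\iint_{|w|\le|z|}I(z,w)\,dw\,dz+O(\omega_2^2),$$
$$I(z,w)=\int\Psi(x)\,(g(x+z)-g(x))\,(u(x+z+w)-u(x+w))\,dx.$$
We compare $I$ in two ways with $I_0=\int\Psi\,(z\cdot\nabla g)(z\cdot\nabla u_1)\,dx$. Both comparisons use (4) and
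$$\Psi\le Ce^{-\gamma r^d},\qquad|\Psi(x)-\Psi(x')|\le Ce^{-\gamma r^d/2}|f(x)-f(x')|.$$

First, the last factor in $I$ differs from $z\cdot\nabla u_1$ by at most $C(1+r)^2\zeta$ in $L_1$. With $\Phi=\Psi\,z\cdot\nabla u_1$ we have
$$\int\Phi(x)(g(x+z)-g(x))\,dx=\int_0^1\!\!\int\Phi(x-sz)\,z\cdot\nabla g(x)\,dx\,ds,$$
and $\|\Phi(\cdot-sz)-\Phi\|_1\lesssim\|D^2u_1\|_1+\omega_2\|\nabla u_1\|_2$. Thus $|I-I_0|\lesssim\zeta+\omega_2^2$.

Second, replacing $g(x+z)-g(x)$ by $z\cdot\nabla g(x)$ changes $I$ by $\lesssim\|D^2g\|_\infty\omega_1$. Write the last factor in $I$ as
$$(u-u_1)(x+z+w)-(u-u_1)(x+w)+\int_0^1z\cdot\nabla u_1(x+w+sz)\,ds.$$
For $|z'|\le2r$ and $\varphi\in L_1\cap L_2$, moving the shift to the other factors gives
$$(1+r)\Big|\int\Psi\,(z\cdot\nabla g)\,(\varphi(\cdot+z')-\varphi)\Big|\lesssim\omega_2\|\varphi\|_2+\|D^2g\|_\infty\|\varphi\|_1.$$
Apply this to $u-u_1$ and to the components of $\nabla u_1$ in order to remove all shifts. The result is $|I-I_0|\lesssim\omega_2^2+\|D^2g\|_\infty\omega_1$.

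Finally, $\int k(c,|z|)\,v|z|^d\,z_iz_j\,dz=\kappa\delta_{ij}$ for every $c>0$. So $I_0$ integrates to $\kappa\int\nabla g\cdot\nabla u_1$, and (8) follows. □

We return to the theorem. For $\alpha<1$, Lemma 1, (4) and $\omega_2^2\le M\omega_1$ give $|\Lambda_n(g)|\le Ch\omega_1(h)+Ch^{d+1}$, which implies (5).

Let $\alpha=1$. Applying $(R_1)$ to $P_hg$ shows that $|\int\nabla g\cdot\nabla u_h|\le A$. Applying it to $P_h\sigma$ with $|\sigma|\le1$ shows that $\|\Delta u_h\|_1\le C/h$. Moreover,
$$u-u_h=-\int_0^hs\,\Delta u_s\,ds,\qquad D^2u_h=-\int_h^\infty s\,D^2\Delta u_s\,ds,$$
and $\|D^2\Delta u_s\|_1\le Cs^{-2}\|\Delta u_{s/2}\|_1$. Hence $\zeta(h)\le Ch$. As $u$ is bounded, we also get $\|u-u_h\|_2^2\le Ch$ and $\|\nabla u_h\|_2^2=-\int u_h\Delta u_h\le C/h$. Therefore
$$\omega_2(h)^2\le Ch,\tag{10}$$
and Lemma 1 again gives (5).

The three bias bounds follow from (3), (5) and (6), because $m^2$ is Lipschitz on $\Omega$ and $(1+\alpha)/d<1$.

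The bound $\mathbf{Var}(\tilde L_n)=O(1/n)$ follows from [5, (14.20)], whose proof uses only the boundedness of $Y$ and the absence of ties. Minkowski's inequality carries it over to $\bar L_n$.

For $L_n'$, let $D_j$ count the indices $j<i\le n$ with $\mathbf X_{i,i,1}=\mathbf X_j$. A given $i$ is counted with probability $1/(i-1)$. Given $\mathbf X_j,\mathbf X_i,\mathbf X_{i'}$, two indices $i<i'$ are both counted with probability at most
$$\exp\big(-\tfrac\gamma2(i-2)|\mathbf X_i-\mathbf X_j|^d-\tfrac\gamma2(i'-3)|\mathbf X_{i'}-\mathbf X_j|^d\big).$$
The expectation of this is at most $C/(ii')$, so $\mathbf E\{D_j^2\}\le C(1+\ln(n/j))^2$. Resampling the $j$th observation changes $nL_n'$ by at most $C(1+D_j+D_j')$, where $D_j'$ has the law of $D_j$. The Efron–Stein inequality [8] gives
$$\mathbf{Var}(L_n')\le \frac C{n^2}\sum_{j=1}^n(1+\ln(n/j))^2\le \frac Cn.\qquad\square$$

## 3 Necessity of the Conditions

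The converse needs only noiseless labels, and the constants in its hypothesis may depend on the regression function.

**Theorem 2.** *Assume (A), let $0<\alpha\le1$, and fix one of the estimates $\tilde L_n,\bar L_n,L_n'$. If its bias is $O(n^{-(1+\alpha)/d})$ whenever $Y=m(\mathbf X)$ with $m$ Lipschitz, then $(R_\alpha)$ holds.*

*Proof.* By (3), $B_k(g)-B_k(g+1)=\Lambda_k(g)$ for $k\ge2$. Whichever estimate was chosen, it follows that $\sum_{k=2}^n\Lambda_k(g)=O(n^{1-(1+\alpha)/d})$ for each Lipschitz $g$. The uniform boundedness principle, applied to the Lipschitz functions vanishing at the origin, gives
$$\sup_{g\in\mathrm{Lip}_1}\Big|\sum_{k=2}^n\Lambda_k(g)\Big|\le Cn^{1-(1+\alpha)/d}.\tag{11}$$
From now on we use only (11).

The nonlinear error term in Lemma 1 could in principle cancel the main term. The central step is to deduce directly from (11) that
$$\omega_2(h)^2=O(h^\alpha).\tag{12}$$
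We first show that (12) implies the theorem.

For $h\le1$, put $n=\lceil h^{-d}\rceil$ and sum the expansion of Lemma 1 over $n<k\le2n$. By (4),
$$\Big|\int\nabla g\cdot\nabla u_s+\int u\Delta g\Big|\le C\|D^2g\|_\infty\omega_1(s).$$
Together with (11) and (12), this yields
$$\Big|\int u\,\Delta g\Big|\le C\big(h^{\alpha-1}\|\nabla g\|_\infty+\omega_1(h)\|D^2g\|_\infty\big).\tag{13}$$
For $\alpha=1$, let $h\to0$ to obtain $(R_1)$.

For $\alpha<1$ we use an absorption argument of the kind familiar from inverse approximation theorems [4]. In (13), take $g=P_{s/2}\sigma$ with $|\sigma|\le1$, and $h=\epsilon s$ with $\epsilon,s\in(0,1]$. Then
$$s^2\|\Delta u_{s/2}\|_1\le C\big(\epsilon^{\alpha-1}s^\alpha+\omega_1(\epsilon s)\big).$$
A shift of length at most $r$ changes $\Delta u_s$ by at most $C\min\{1,r/s\}\|\Delta u_{s/2}\|_1$ in $L_1$. Since $u=u_1-\int_0^1s\Delta u_s\,ds$, we get
$$\omega_1(r)\le Cr+C\int_0^1\min\{1,r/s\}\big(\epsilon^{\alpha-1}s^\alpha+\omega_1(\epsilon s)\big)\frac{ds}s.$$
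For $\eta>0$, let $N_\eta=\sup_{0<r\le1}\omega_1(r)/(r^\alpha+\eta r^{\alpha/2})$. This is finite by (12), the boundedness of $\Omega$ and the Cauchy–Schwarz inequality. The last display implies
$$N_\eta\le C\epsilon^{\alpha-1}+C\epsilon^{\alpha/2}N_\eta,$$
with $C$ independent of $\epsilon$ and $\eta$. Choose $\epsilon$ so that $C\epsilon^{\alpha/2}\le1/2$, and let $\eta\to0$. This gives $(R_\alpha)$.

The proof of (12) requires four lemmas, all stated at a scale $h\le2K$. The first replaces the exponentials in (7) by general weights, using Karamata's device from Tauberian theory [9].

**Lemma 2.** *Assume (11). Let $\theta$ be continuous with compact support in $(0,\infty)$, and let $\eta>0$. There is a constant $C'$ such that, for each small $h$, some function $\tilde\theta$ satisfies*
$$|\theta(t)-\tilde\theta(t)|\le\eta e^{-t}\quad(t\ge0),\qquad\sup_{g\in\mathrm{Lip}_1}|J(\tilde\theta,g)|\le C'h^{\alpha-d}.$$

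*Proof.* By the Weierstrass theorem, $e^t\theta(t)$ is a uniform limit of polynomials in $e^{-t}$ without constant term. So it suffices to prove the assertion for the functions $l^2e^{-lt}$, $l\ge2$.

Let $\tilde\theta$ be the average of $\lambda^2e^{-\lambda t}$ over those $\lambda=kh^d$, $k$ an integer, that lie in $[l,l+\epsilon]$. It differs from $l^2e^{-lt}$ by at most $C_l\epsilon e^{-t}$. For small $h$ the average has at least $\epsilon h^{-d}/2$ terms, so (7) and (11) give the bound on $J$. □

We measure the local nonuniformity of $\nu$ by
$$b_s(z)=s^{-d}\sup\{|F(x,r)-F(z,r)|:\ |x-z|\le s,\ r\le s\},$$
$$a(z)^2=\int\Big(b_1(y)^2+\int_0^1b_s(y)^2s^{-3/4}ds\Big)\frac{dy}{(1+|y-z|)^{d+1}}.$$
Fix a smooth radial probability density $\chi$, supported in $S_{0,1}$, whose radial derivative $\chi'$ is negative on $(0,1)$. Put
$$\chi_s=s^{-d}\chi(\cdot/s),\qquad \xi_s(x)=\frac xs\chi_s(x),\qquad f^{[s]}=f*\chi_s*\chi_s*\chi_s,\qquad G_s=f*\chi_s*\nabla\chi_s.$$
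We have
$$f*\chi_s(x)=\int_0^sF(x,r)\,|\chi_s'(r)|\,dr.\tag{14}$$
Thus $f*\chi_s$ oscillates by at most $Cb_s(z)$ on $S_{z,s}$. Since $\int\nabla\chi_s=0$ and $\partial_s\chi_s=-\operatorname{div}\xi_s$, it follows that
$$|G_s|\le Cb_s/s,\qquad\nabla f^{[s]}=G_s*\chi_s,\qquad\partial_sf^{[s]}=-3\sum_{i=1}^dG_{s,i}*\xi_{s,i}.\tag{15}$$
Finally, set
$$c(z)=vf^{[1]}(z),\qquad e_z(x,r)=F(x,r)-c(z)r^d.$$
Then $c\le Mv$ everywhere, and $c\ge1/C$ on $\Omega$ by (2).

**Lemma 3.** *If $L\ge1$ and both $S_{x,r}$ and $S_{x',r'}$ lie in $S_{z,L}$, then*
$$|e_z(x,r)-e_z(x',r')|\le CL^{2d}a(z)\,(|x-x'|+|r-r'|)^{1/4}.$$
*In particular, $|e_z(x,r)|\le CL^{2d+1}a(z)$.*

*Proof.* Let $\varphi$ be the difference of the indicators of the two balls, and let $\delta=|x-x'|+|r-r'|\le3L$. We have to bound $\int\varphi\,(f-f^{[1]}(z))$.

Note that $\|\varphi\|_1=\|\varphi\|_2^2\le CL^{d-1}\delta$. As $\xi_s$ is odd, the bounded function $\varphi*\xi_s$ vanishes at distance greater than $s$ from the two spheres. Hence, for $s\le1$,
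$$\|\varphi*\xi_s\|_2^2\le CL^{d-1}\min\{s,\delta\}\le CL^{d-1}(s\delta)^{1/2}.$$
By (15) and the Cauchy–Schwarz inequality,
$$\Big|\int\varphi\,(f-f^{[1]})\Big|\le CL^{(d-1)/2}\delta^{1/4}\int_0^1\|b_s\|_{L_2(S_{z,L+1})}\,s^{-3/4}ds\le CL^d\delta^{1/4}a(z).$$
Also by (15), $|\nabla f^{[1]}|\le CL^{(d+1)/2}a(z)$ on $S_{z,L}$. Therefore
$$\Big|\int\varphi\,(f^{[1]}-f^{[1]}(z))\Big|\le CL^{(3d+1)/2}\delta\,a(z)\le CL^{2d}\delta^{1/4}a(z).$$
For the last assertion, take $x'=x$ and $r'=0$. □

The next lemma shows that a small bias forces $U$ and $V$ to be close. In other words, if a point and its neighbour have nearly the same law, then they are nearly exchangeable. The test function used is the radius of the ball of prescribed mass, for which no cancellation can occur.

**Lemma 4.** *Assume (11). For $0<r_0<1$ and $\eta>0$ there is a constant $C'$ such that, for small $h$,*
$$\iint_{r_0\le R\le20}(U-V)^2\,\nu(dx)\nu(dy)\le C'h^{\alpha-d}+\eta\int a(z)^2dz.$$

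*Proof.* In this proof $x,y\in\Omega$, and $C_0$ denotes constants depending only on $r_0,d,\gamma,M$. On the domain of integration, $U$ and $V$ lie in $[t_-,t_+]=[\gamma r_0^d,\,20^dMv]$.

Let $T=[t_-/2,2t_+]$. For $t\in T$ and small $h$, define
$$\rho_t(z)=\min\{r:F(z,r)=t\},\qquad\delta_t=\rho_t(x)-\rho_t(y).$$
The function $\rho_t$ belongs to $\mathrm{Lip}_1$, increases with $t$, and lies between $1/C_0$ and $C_0$ on $\Omega$.

If $t\in T$ and $U<t<V$, then $\rho_t(y)<R<\rho_t(x)$, and
$$V-U=\big[F(y,R)-F(y,\rho_t(y))\big]+\big[F(x,\rho_t(x))-F(x,R)\big]\le C_0\delta_t.$$
If $V<t<U$, then likewise $U-V\le-C_0\delta_t$.

Let $0<\tau<\min\{1,t_-/4\}$. For the points $t_j=j\tau$ in $[t_--\tau,t_++\tau]$, put $\theta_j(t)=(1-|t-t_j|/\tau)_+$. These functions are supported in $T$. Their sum is at most one, and equals one on $[t_-,t_+]$. The two preceding inequalities give
$$\iint_{r_0\le R\le20}(U-V)^2\,d\nu\,d\nu\le C_0\iint\int_U^V\sum_j\theta_j(t)\,\delta_t\,dt\,d\nu\,d\nu,\tag{16}$$
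because the oriented integral is nonnegative for every pair $x,y$.

We want to replace $\delta_t$ by $\delta_{t_j}$ in the $j$th term. The identity
$$t=c(x)\rho_t(z)^d+e_x(z,\rho_t(z)),\tag{17}$$
used at $z=x$ and $z=y$, gives
$$\delta_t=\frac{e_x(y,\rho_t(y))-e_x(x,\rho_t(x))}{c(x)\sum_{i=0}^{d-1}\rho_t(x)^i\rho_t(y)^{d-1-i}}.\tag{18}$$
Also $U-V=e_x(x,R)-e_x(y,R)$. So Lemma 3 implies
$$|\delta_t|+|U-V|\le C_0(1+R)^{2d+1}a(x).\tag{19}$$

Only pairs with $\gamma R^d\le2t_+$ contribute to the right-hand side of (16). For these pairs we claim that
$$\Big|\int_U^V\sum_j\theta_j(t)(\delta_t-\delta_{t_j})\,dt\Big|\le C_0\tau^{1/16}a(x)^2.\tag{20}$$

Suppose that $a(x)\le\tau^{1/4}$. If $|t-t_j|\le\tau$, then (17) and Lemma 3 show that $|\rho_t-\rho_{t_j}|\le C_0\tau^{1/4}$ at both $x$ and $y$. By (18) and the Hölder estimate of Lemma 3, $|\delta_t-\delta_{t_j}|\le C_0\tau^{1/16}a(x)$. Together with (19), this proves (20).

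Suppose instead that $a(x)>\tau^{1/4}$. By monotonicity in $t$, the left-hand side of (20) is at most
$$\tau\sum_j\sum_{z\in\{x,y\}}\big(\rho_{t_j+\tau}(z)-\rho_{t_j-\tau}(z)\big)\le C_0\tau\le C_0\tau^{1/2}a(x)^2.$$
So (20) holds in this case too.

The right-hand side of (16) is therefore at most
$$C_0\sum_j|J(\theta_j,\rho_{t_j})|+C_0\tau^{1/16}\int a^2.$$
Fix $\tau$ so that $C_0\tau^{1/16}\le\eta/2$. Apply Lemma 2, with an accuracy $\eta'$, to each of the finitely many $\theta_j$. By (19),
$$|J(\theta_j-\tilde\theta_j,\rho_{t_j})|\le\eta'\iint|\delta_{t_j}|\,|U-V|\,e^{-\gamma R^d}d\nu\,d\nu\le C_0\eta'\int a^2.$$
A sufficiently small $\eta'$ completes the proof. □

The last lemma shows that if $U$ is close to $V$, then $\nu$ is locally close to uniform. The touching ball argument at the end of its proof is adapted from the proof of Marstrand's density theorem; see Mattila [13, Chapter 14].

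**Lemma 5.** *For every $\epsilon>0$ there is $r_0\in(0,1)$ such that, for all $h\le2K$ and all $z$,*
$$b_1(z)^2\le\epsilon\,a(z)^2+\frac1{r_0}\iint_{x,y\in S_{z,10},\ R\ge r_0}(U-V)^2\,\nu(dx)\nu(dy).$$

*Proof.* Suppose that the inequality fails for each $r_0=1/k$, at some scale and some point. Translate that point to the origin. We obtain measures $\nu_k$, with quantities $\beta_k=b_1(0)>0$, $c_k=c(0)$ and $e^{(k)}=e_0$, such that $a(0)\le\beta_k/\sqrt\epsilon$.

Pass to a subsequence along which $\beta_k\to\beta$, $c_k\to c$, and the densities converge weak\* in $L_\infty$. By Lemma 3 and the Arzelà–Ascoli theorem, we may also assume that $e^{(k)}/\beta_k\to e$ locally uniformly.

For the rest of this proof, $f,F,\Omega$ refer to the limit measure. The masses of balls converge locally uniformly, and every point of $\Omega$ is a limit of points from the supports of the $\nu_k$. Hence $F(x,r)\ge\gamma r^d$ for $x\in\Omega$ and $r\le1$. The support of each $\nu_k$ meets $S_{0,2}$, since $\beta_k>0$. By (2), so does $\Omega$.

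The normalization gives
$$\sup_{|x|\le1,\ r\le1}|e(x,r)-e(0,r)|=1.\tag{21}$$
The double integral for $\nu_k$ is at most $\beta_k^2/k$. Dividing by $\beta_k^2$, passing to the limit and using continuity, we get
$$e(x,|x-y|)=e(y,|x-y|)\qquad(x,y\in\Omega\cap S_{0,9}).\tag{22}$$

It suffices to prove that $S_{0,2}\subset\Omega$. Indeed, let $x,x'\in S_{0,1}$ with $|x-x'|\le r\le1$. Some $y\in S_{0,2}$ has distance $r$ from both points, so (22) then gives $e(x,r)=e(x',r)$. Thus $e(\cdot,r)$ is constant on $S_{0,1}$, contradicting (21).

If $\beta=0$, then $e^{(k)}\to0$ and $F(x,r)=cr^d$. The limit measure is nonzero, so $\Omega=\mathbf R^d$.

Now let $\beta>0$. Then (22) says that the locally Lipschitz function
$$H(x,y)=F(y,|x-y|)-F(x,|x-y|)$$
vanishes on $(\Omega\cap S_{0,9})^2$. Its gradient therefore vanishes almost everywhere on this set. By Rademacher's theorem and polar coordinates, $F$ is differentiable at both $(x,R)$ and $(y,R)$ for almost all $(x,y)$. Writing $\nabla F$ for the gradient in the centre variable, we find that
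$$0=\nabla_yH=\nabla F(y,R)+\big(\partial_rF(y,R)-\partial_rF(x,R)\big)\frac{y-x}R.$$

Consequently, for almost every $(y,r)\in(\Omega\cap S_{0,7})\times(0,1)$, the vector $\nabla F(y,r)$ is a multiple of $y-x$ for almost every $x\in\Omega\cap\partial S_{y,r}$. If this set has positive surface measure, then $\nabla F(y,r)=0$. For almost all the remaining $(y,r)$ we have $\partial_rF(y,r)=0$. Then $\nabla F(y,r)=0$ again, because the inclusion $S_{y',r}\subset S_{y,r+|y-y'|}$ implies $|\nabla F|\le\partial_rF$.

Every neighbourhood of a point of $\Omega$ meets $\Omega$ in positive measure. So (14) and continuity give
$$\nabla(f*\chi_s)=0\quad\text{on }\Omega\cap S_{0,6},\qquad0<s\le1.\tag{23}$$

Suppose that $p\in S_{0,2}\setminus\Omega$, and let $y_0$ be a point of $\Omega$ nearest to $p$. Then $|y_0|\le6$, and (23) at $y_0$ reads
$$\int|\chi'(|w|)|\,\frac w{|w|}\,f(y_0+sw)\,dw=0.$$
The same identity holds with $f(y_0+s\,\cdot)$ replaced by a weak\* limit point $f^\circ$ as $s\to0$.

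The open ball with centre $p$ and radius $|y_0-p|$ misses $\Omega$. Hence $f^\circ$ vanishes on the half-space $\{w\cdot(y_0-p)<0\}$. On the other hand, $\int_{|w|\le1}f^\circ\ge\gamma$. The limiting integral thus has a strictly positive inner product with $y_0-p$, a contradiction. □

*Proof of (12).* Let $q(s)=\int b_s^2$, computed for $\mu$ itself, and let $\bar q(h)=\sup_{s\le h}q(s)$. This is finite, since $b_s\le Mv$ and $\Omega$ is bounded. At scale $h$ we have
$$\int b_s^2=h^{-d}q(sh),\qquad\int a^2\le Ch^{-d}\bar q(h).$$
Integrate the inequality of Lemma 5 over $z$. A pair $x,y$ is counted only if $R\le20$, and then on a set of volume at most $10^dv$. Lemma 4 with $\eta=\epsilon r_0/(10^dv)$ gives, for all small $h$,
$$q(h)\le2C\epsilon\,\bar q(h)+C'h^\alpha.$$
Here $C$ does not depend on $\epsilon$. Choose $\epsilon=1/(4C)$ and take the supremum over smaller values of $h$. This yields $\bar q(h)\le2C'h^\alpha$.

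Now (15), applied to $\mu$, gives $\|\partial_sf^{[s]}\|_2+\|\nabla f^{[s]}\|_2\le Cs^{\alpha/2-1}$. Hence
$$\omega_2(h)\le2\|f-f^{[h]}\|_2+h\|\nabla f^{[h]}\|_2\le Ch^{\alpha/2}.$$
This proves (12), and with it Theorem 2. □

## 4 Consequences and Examples

We continue to assume (A). The absolute bias is at most the mean absolute error, and the standard deviation is $O(n^{-1/2})$. So the two theorems determine the range of validity of (1).

**Corollary 1.** *For each of the three estimates, the bound (1) holds for all bounded $Y$ with Lipschitz $m$ if and only if $(R_{1/2})$ holds when $d=3$, or $(R_1)$ holds when $d\ge4$.*

Continuity of the density gives no gain in the exponent. On $[0,2\pi]^d$, let $f$ be proportional to $2+\sum_{k\ge1}k^{-2}\cos(2^kx_1)$. Its Fourier coefficients show that $\omega_1(\pi2^{-k})\ge k^{-2}/C$, so every $(R_\alpha)$ fails.

To interpret $(R_1)$, recall that $f$ has bounded variation on $\mathbf R^d$ if and only if $\omega_1(h)=O(h)$; see Leoni [10]. A bounded set has finite perimeter if its indicator has bounded variation.

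**Corollary 2.** *Bounded variation of $f$ implies $(R_1)$, and $(R_1)$ implies that $\Omega$ has finite perimeter. If $f$ is Lipschitz on $\Omega$, the three properties are equivalent. In general, $(R_1)$ does not imply bounded variation.*

*Proof.* If $\omega_1(h)=O(h)$, then $\|\nabla u_h\|_1\le C$ by (4), and $(R_1)$ follows as $h\to0$.

If $(R_1)$ holds, then $\Omega$ has finite perimeter by (10) and
$$(\gamma/v)^2\,|\mathbf I_\Omega(x+z)-\mathbf I_\Omega(x)|\le|f(x+z)-f(x)|^2.$$

If $f$ is Lipschitz on $\Omega$, then
$$|f(x+z)-f(x)|\le C|z|\,\mathbf I_\Omega(x)+M|\mathbf I_\Omega(x+z)-\mathbf I_\Omega(x)|,$$
so finite perimeter implies bounded variation.

For the last assertion, let $A(\varphi)$ be the best constant in $|\int\varphi\Delta g|\le A\|\nabla g\|_\infty$. The continuous functions supported in $S_{0,1}$ with $A(\varphi)<\infty$ form a Banach space under the norm $\|\varphi\|_\infty+A(\varphi)$.

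Let $N$ be compactly supported, smooth off the origin, and equal to $|x|^{2-d}$ near it. Put $\varphi_\epsilon=\epsilon^{d-1}\partial_1N*\chi_\epsilon$. Then $\|\varphi_\epsilon\|_\infty\le C$. Since $\Delta N$ is a finite measure, $A(\varphi_\epsilon)\le C\epsilon^{d-1}$. Since $\nabla\partial_1N$ is not integrable at the origin, Fatou's lemma gives $\epsilon^{1-d}\|\nabla\varphi_\epsilon\|_1\to\infty$.

With $\delta=\epsilon^{d-1}$, add up order $\delta^{-d}$ disjointly supported translates of $\varphi_\epsilon(\cdot/\delta)$ inside $S_{0,1}$. These sums are bounded in our Banach space, while their variations tend to infinity. By the closed graph theorem, the space contains a function $\varphi$ of unbounded variation, and we may take $|\varphi|\le1/2$. The density proportional to $(\mathbf I_{S_{0,1}}+\varphi)^{d/(d-2)}$ is the required example. □

For a concrete failure of (1), let $\mu$ be uniform on $E\times[0,1]^{d-1}$, where
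$$E=\{0\}\cup\bigcup_{k\ge0}[2^{-2k-1},2^{-2k}].$$
An interval of radius $r\le1$ centred in $E$ meets $E$ in length at least $r/8$, so (A) holds. The density is constant on its support, but the perimeter is infinite. For $d\ge4$, the bound (1) therefore fails for some Lipschitz $m$, even without noise.

Finally, let $T_n$ be the unconditional Azadkia–Chatterjee coefficient [2] and $T$ its limit. Let $Y$ have a continuous distribution $P_Y$, and put $m_t(x)=\mathbf P\{Y\ge t\mid\mathbf X=x\}$. The bias formula of Lin and Han [12], in the form given in [3, Section 3], states that
$$\mathbf E\{T_n\}-T=-6\int B_n(m_t)\,P_Y(dt)+O(1/n).\tag{24}$$
Theorem 3.1 of [3] bounds this by $O(n^{-2/d})$ when the $m_t$ are uniformly $C^2$ and the density is Lipschitz and bounded below on a Lipschitz domain. We obtain the exact condition.

**Corollary 3.** *Let $0<\alpha\le1$. The bias of $T_n$ is $O(n^{-(1+\alpha)/d})$ for every continuously distributed $Y$ whose functions $m_t$ are uniformly Lipschitz if and only if $(R_\alpha)$ holds.*

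*Proof.* Sufficiency follows from (3), (5), (6) and (24).

For necessity, let $p:\Omega\to[1/4,1/2]$ be Lipschitz. Given $\mathbf X$, let $Y$ be uniform on $[1,2]$ with probability $p(\mathbf X)$, and uniform on $[0,1]$ otherwise. Then $m_t=1-t+tp$ for $t\in[0,1]$, and $m_t=(2-t)p$ for $t\in[1,2]$. The integral in (24) equals
$$\tfrac13B_n(p)-\tfrac16\big(1-\mathbf E\{p(\mathbf X)\}\big)\Lambda_n(p).$$
Replacing $p$ by $p+1/4$ changes this by $-\Lambda_n(p)/24$. Hence $\Lambda_n(p)=O(n^{-(1+\alpha)/d})$, and by linearity the same holds for every Lipschitz function. The uniform boundedness principle gives (11), from which the proof of Theorem 2 derives $(R_\alpha)$. □
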